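# AN ELEMENTARY PROOF OF ROBUSTNESS CERTIFICATION WITH F-DIVERGENCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Randomized smoothing gives provable robustness guarantees for classifiers that can only be queried as black boxes. The main theorem of Dvijotham et al. (2020) shows that a specification holds throughout an intersection of $M$ $f$-divergence balls exactly when a convex program in $M+1$ variables has non-negative value. The usual proof rests on strong duality in a function space and on an exchange of optimization with expectation. We give a short proof that imports neither result. It works with finitely-valued likelihood ratios and obtains each multiplier as the infimum of an explicit ratio. Beyond basic facts about convex functions of one variable, it uses only monotone convergence. We also treat divergence bounds equal to zero, where Slater's condition fails, and deduce the information-limited certificate in a few lines.

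## 1 INTRODUCTION

A smoothed classifier averages the predictions of a base classifier over random noise added to its input (Lecuyer et al., 2019; Cohen et al., 2019). Perturbing the input only changes the distribution over which this average is taken. Robustness therefore follows if a suitable expectation stays non-negative over all nearby distributions.

Dvijotham et al. (2020) measure nearness by finitely many $f$-divergences. Their Theorem 1 converts the resulting infinite-dimensional problem, without loss, into a small convex program. Soundness of this certificate is a pointwise inequality. The difficulty is completeness: a specification that holds must have a certificate. Their argument asserts the two steps needed for this, strong duality and moving a minimum inside an expectation. In distributionally robust optimization, these steps are justified by convex duality in function spaces and by an interchange theorem for normal integrands (Shapiro, 2017; Rockafellar & Wets, 1998).

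In this paper we show that the whole argument can be carried out from first principles in about a page.

**Contributions**

1. We prove the full-information theorem for any number of divergences and any reference measure, with no smoothness or growth assumptions. The proof uses no separation or minimax theorem, biconjugation, compactness or measurable selection theorem. Its ingredients are classical (Section 5), and our contribution is the short route through them.
2. We cover zero divergence bounds by an additional clipping argument, for specifications that are bounded below. An example shows that the theorem can fail at a zero bound without this assumption.
3. We derive the information-limited theorem from the full-information one, without a second duality computation.

## 2 BLACK-BOX VERIFICATION WITH DIVERGENCE CONSTRAINTS

### 2.1 Constraint sets

Fix a probability measure $\rho$ on a measurable space $\mathcal X$, and write $\mathrm E$ for expectation under $\rho$. A *density* is a measurable $r\ge0$ with $\mathrm E[r]=1$. Let $f_1,\dots,f_M:[0,\infty)\to\mathbb R$ be convex with $f_i(1)=0$, and let $\epsilon_1,\dots,\epsilon_M\ge0$.

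**Definition 2.1** (Constraint set). $\mathcal D_{\mathcal F}$ consists of the measures $\nu=r\rho$, with $r$ a density, that satisfy

$$D_{f_i}(\nu\|\rho):=\mathrm E[f_i(r)]\le\epsilon_i,\qquad i=1,\dots,M .$$

Absolute continuity of $\nu$ is also assumed in the original proof. If $a_i$ is the right derivative of $f_i$ at $1$, then $f_i(v)\ge a_i(v-1)$ for all $v\ge0$. Thus the divergences are well defined, and each $f_i(r)$ is integrable when $r\rho\in\mathcal D_{\mathcal F}$.

### 2.2 Certification problems

A *specification* is a $\rho$-integrable function $\phi:\mathcal X\to\mathbb R$, such as the difference between two class scores. For positive bounds even integrability can be dropped (Appendix A.5). We set $\mathrm E_\nu[\phi]=-\infty$ if the negative part of $\phi$ is not $\nu$-integrable.

**Definition 2.2** (Full information). The specification $\phi$ is *robustly certified* if

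$$\mathrm{OPT}:=\inf_{\nu\in\mathcal D_{\mathcal F}}\mathrm E_\nu[\phi]\ \ge\ 0 .$$

**Definition 2.3** (Limited information). Given $\theta_a,\theta_b\ge0$ with $\theta_a+\theta_b\le1$, let $S$ be the class of specifications with values in $\{+1,-1,0\}$ such that $\rho(\phi=+1)\ge\theta_a$ and $\rho(\phi=-1)\le\theta_b$. The class $S$ is *robustly certified* if each of its members is.

## 3 THE CERTIFICATION THEOREMS

For $\kappa\in\mathbb R$ and $\lambda\in[0,\infty)^M$, put $f_\lambda=\sum_i\lambda_if_i$ and

$$f_\lambda^*(u)=\sup_{v\ge0}\big(uv-f_\lambda(v)\big),\qquad G(\kappa,\lambda)=\kappa-\sum_{i=1}^M\lambda_i\epsilon_i-\mathrm E\big[f_\lambda^*(\kappa-\phi)\big].$$

The function $f_\lambda^*$ is non-decreasing and at least $-f_\lambda(0)$, so $G$ is well defined with values in $[-\infty,\infty)$. It is concave because $f^*_\lambda(\kappa-\phi(x))$ is a supremum of affine functions of $(\kappa,\lambda)$.

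**Theorem 1** (Full-information certification; Dvijotham et al., 2020). Suppose that (a) every $\epsilon_i$ is positive, or (b) $\phi$ is bounded below. Then

$$\mathrm{OPT}=\sup_{\kappa\in\mathbb R,\ \lambda\ge0}G(\kappa,\lambda), \tag{1}$$

and in case (a) the supremum is attained. In particular, $\phi$ is robustly certified *if and only if* the right side of Eq. 1 is non-negative.

The original statement names neither (a) nor (b), although its certification algorithm takes $\phi$ bounded. In the only remaining case, a zero bound together with a specification unbounded below, that statement is false (Section 4.1).

Appendices A.1 and A.2 contain the proof for positive bounds, and Appendix A.3 reduces zero bounds to that case. Two choices keep the proof short.

First, we test robustness only on functions with finitely many values. All integrals are then finite, and no topology is needed. These functions still recover $f_\lambda^*$, because at each point we can pick the best of finitely many rationals.

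Second, we remove the constraints one at a time and leave the normalization $\mathrm E[r]=1$ for last. Removing a constraint requires only a mixture of two points and one function that satisfies the constraint strictly. In this order, one of the constants $0$, $1$ and $2$ always serves.

**Theorem 2** (Information-limited certification; Dvijotham et al., 2020). Let $\theta=(\theta_a,\theta_b,1-\theta_a-\theta_b)$ and

$$q=\inf\big\{\zeta_a-\zeta_b\ :\ D_{f_i}(\zeta\|\theta)\le\epsilon_i,\ i=1,\dots,M\big\}, \tag{2}$$

where $\zeta=(\zeta_a,\zeta_b,\zeta_c)$ ranges over probability vectors with $\zeta\ll\theta$. If $q\ge0$, then $S$ is robustly certified. The converse holds whenever some member of $S$ takes the values $+1,-1$ with probabilities exactly $\theta_a,\theta_b$, and in particular whenever $\rho$ has no atoms.

The proof, in Appendix A.4, applies Theorem 1 to a three-point space and uses the monotonicity of $f_\lambda^*$.

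## 4 ANALYSIS OF THE HYPOTHESES

### 4.1 Zero bounds and atoms

Take $M=1$, $f_1(v)=(v-1)^2$ and $\epsilon_1=0$, so that $\mathcal D_{\mathcal F}=\{\rho\}$. Let $\rho$ be uniform on $(0,1]$.

*Theorem 1 can fail when (a) and (b) both fail.* For $\phi(x)=3-x^{-1/2}$ we have $\mathrm{OPT}=1$. For $u>0$ we have $f_0^*(u)=\infty$, and $f_\lambda^*(u)=u+u^2/(4\lambda)$ when $\lambda>0$. The function $(\kappa-\phi)_+$ is never square integrable, so $G\equiv-\infty$.

*In case (b) the supremum need not be attained.* Let $\phi=\pm1$ with equal probabilities. Since $f_\lambda^*(u)\ge u$, with strict inequality for $u\ne0$, every pair $(\kappa,\lambda)$ has $G(\kappa,\lambda)<0=\mathrm{OPT}$.

*The converse in Theorem 2 needs a proviso.* Let $\rho$ instead be a point mass, with $\theta_a=1/4$ and $\theta_b=3/4$. Every member of $S$ equals $1$ almost surely, so $S$ is certified, yet $q\le-1/2$. The original proof uses our proviso implicitly, by taking $\theta_a,\theta_b$ to be the exact probabilities.

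### 4.2 Sets not defined by divergences

Theorems 1 and 2 are exact for $\mathcal D_{\mathcal F}$. A separate claim, Theorem 4 of Dvijotham et al. (2020), is that replacing an arbitrary set $\mathcal D$ by enclosing hockey-stick balls loses nothing in the information-limited setting. We do not reprove it, because it fails in that generality.

Let $\rho$ be uniform on $[0,1]$, with $\theta_a=3/4$ and $\theta_b=1/4$, and consider the densities

$$r_1=2\cdot\mathbf 1_{[0,1/2]},\qquad r_2=4\cdot\mathbf 1_{[0,1/10]}+\tfrac23\mathbf 1_{(1/10,1]},\qquad r=\tfrac52\mathbf 1_{[0,1/4]}+\tfrac12\mathbf 1_{(1/4,1]} .$$

Every member of $\mathcal D=\{\rho,r_1\rho,r_2\rho\}$ gives mass at most $1/2$ to any set of $\rho$-measure at most $1/4$. Hence $S$ is certified over $\mathcal D$. For $\beta\ge0$ we have $\mathrm E(r-\beta)_+=\max\{0,\,1-\beta,\,\frac58-\frac\beta4\}$ and

$$\tfrac58-\tfrac\beta4=\tfrac38\big(1-\tfrac\beta2\big)+\tfrac58\big(\tfrac25-\tfrac\beta{10}\big)\le\max_{j=1,2}\mathrm E(r_j-\beta)_+ .$$

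The hockey-stick divergence is $\mathrm E(r-\beta)_+-(1-\beta)_+$, so $r\rho$ lies in every hockey-stick ball about $\rho$ that contains $\mathcal D$. However, $\phi=1-2\cdot\mathbf 1_{[0,1/4]}$ belongs to $S$ and has $\mathrm E[r\phi]=-1/4$.

Terada et al. (2026, Appendix B) describe the same kind of slack for privacy profiles. The Gaussian certificate of Cohen et al. (2019) is unaffected.

## 5 CONNECTIONS WITH PRIOR WORK

Table 1 lists what the closest arguments rely on.

| | Setting | Source of the multipliers | Optimizing inside the expectation |
|---|---|---|---|
| Dvijotham et al. (2020) | $M$ divergences | Strong duality, asserted | Asserted |
| Shapiro (2017) | One divergence, $\epsilon>0$ | Duality in a function space | Interchange theorem |
| Zhang et al. (2022) | One Wasserstein ball | Legendre biconjugation | Interchangeability principle |
| Basu et al. (2015) | Finite-dimensional convex programs | Duality for semi-infinite linear programs | Does not arise |
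| This paper | $M$ divergences, $\epsilon_i\ge0$ | Mixing two points | Monotone convergence |

Table 1: Tools used in related duality proofs.

**Dvijotham et al. (2020)** formulated both theorems, and we keep their notation and their use of likelihood ratios. Their derivation is brief because it assumes the two steps in Table 1. They appeal to strong duality a second time to obtain Theorem 2. Rose & Oprea (2026) have since applied that theorem to poisoning attacks.

**Shapiro (2017)** proves Eq. 1 for one divergence with a positive bound. This is the result quoted by Duchi & Namkoong (2018, Proposition 1), and Ben-Tal et al. (2013) treat finite spaces. Shapiro's proof combines Slater's condition with Theorem 14.60 of Rockafellar & Wets (1998). Our proof uses the same Lagrangian, but replaces each of the two imported theorems by a few lines of direct argument. Kuhn et al. (2024, Theorem 4.14) also allow mass singular to $\rho$, which changes the dual program and is outside our setting.

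**Zhang et al. (2022)** give a short proof of the Wasserstein analogue by taking two Legendre transforms of the optimal value as a function of the radius. Adapting this directly would require biconjugation in several variables, followed by an interchange step. Lemma 3 below avoids the value function altogether.

**Basu et al. (2015)** derive Slater's theorem from a theory of Fourier–Motzkin elimination for semi-infinite linear programs. This is the closest precedent we know for our way of finding multipliers. Lemma 3 is a single elimination step, namely the one-constraint case of the convex Farkas lemma. Its proof is the familiar one-dimensional extension argument from the Hahn–Banach theorem. A similar induction appears in the minimax proof of Kneser (1952). Approximating a supremum by finite maxima over a countable dense set is also a standard device.

## 6 CONCLUSION

The exactness of $f$-divergence certificates follows from a two-point inequality, used $M+1$ times, and one monotone limit. Clipping extends the result to zero bounds, and the information-limited certificate is the case of a three-point space.

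## A APPENDIX

### A.1 Removing one constraint

**Lemma 3.** Let $A,B$ be real-valued convex functions on a convex set $C$. Suppose that $B$ is negative somewhere, and that $A\ge0$ wherever $B\le0$. Then $A+\lambda B\ge0$ on $C$, where

$$\lambda=\inf_{s:\,B(s)<0}\frac{A(s)}{|B(s)|}\in[0,\infty).$$

*Proof.* Where $B<0$ the claim follows from the definition of $\lambda$, and where $B=0$ it is the hypothesis. Let $B(r)>0>B(s)$, and mix $r$ and $s$ with weights proportional to $|B(s)|$ and $B(r)$. By convexity $B\le0$ at the mixture, so $A\ge0$ there. Convexity of $A$ then gives

$$|B(s)|\,A(r)+B(r)\,A(s)\ge0 .$$

Divide by $|B(s)|$ and take the infimum over $s$. □

### A.2 Proof of Theorem 1 for positive bounds

**Step 1: soundness.** Let $\nu=r\rho\in\mathcal D_{\mathcal F}$ and suppose $G(\kappa,\lambda)>-\infty$. The definition of $f_\lambda^*$ gives, pointwise,

$$r\phi\ \ge\ \kappa r-f_\lambda(r)-f_\lambda^*(\kappa-\phi).$$

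The right side is integrable, with expectation at least $G(\kappa,\lambda)$. Hence $G\le\mathrm{OPT}$ everywhere. This step holds for all $\epsilon_i\ge0$.

It remains to find $(\kappa,\lambda)$ with $G(\kappa,\lambda)\ge\mathrm{OPT}$. Any pair works if $\mathrm{OPT}=-\infty$. Since $\mathrm{OPT}\le\mathrm E[\phi]<\infty$, we may assume it is finite.

**Step 2: the multipliers.** Let $R$ be the convex set of measurable functions $r\ge0$ that take finitely many values. On $R$ define the real-valued convex functions

$$A_0(r)=\mathrm E[r\phi]-\mathrm{OPT},\qquad B_i(r)=\mathrm E[f_i(r)]-\epsilon_i .$$

For $j=0,\dots,M$ define the convex sets

$$C_j=\{r\in R:\ \mathrm E[r]=1,\ B_i(r)\le0\text{ for all }i>j\}.$$

By the definition of $\mathrm{OPT}$, $A_0\ge0$ on $C_0$. Suppose that $A_{j-1}$ is convex on $R$ and non-negative on $C_{j-1}=C_j\cap\{B_j\le0\}$. The constant $1$ lies in $C_j$, and $B_j(1)=-\epsilon_j<0$. Lemma 3 therefore gives $\lambda_j\ge0$ such that the convex function $A_j:=A_{j-1}+\lambda_jB_j$ is non-negative on $C_j$. After $M$ steps, $A_M(r)\ge0$ for every $r\in R$ with $\mathrm E[r]=1$.

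The convex set $\{r\in R:A_M(r)<0\}$ thus contains no function of mean $1$. Its members consequently all have mean below $1$, or all have mean above $1$. So for one choice of sign in $B(r)=\pm(1-\mathrm E[r])$, we have $A_M\ge0$ wherever $B\le0$. This $B$ is negative at the constant $0$ or at the constant $2$. Lemma 3, now applied on $R$, gives $\kappa\in\mathbb R$ with $A_M(r)+\kappa(1-\mathrm E[r])\ge0$. Written out, this says

$$\mathrm E\big[(\kappa-\phi)\,r-f_\lambda(r)\big]\ \le\ \kappa-\sum_i\lambda_i\epsilon_i-\mathrm{OPT}\qquad\text{for all }r\in R. \tag{3}$$

**Step 3: the limit.** Enumerate the non-negative rationals as $v_1=0,v_2,v_3,\dots$. Let $r_n(x)$ be the first of $v_1,\dots,v_n$ that maximizes $(\kappa-\phi(x))v-f_\lambda(v)$ among them. It is determined by finitely many comparisons of measurable functions, so $r_n\in R$.

At $r=r_n$, the integrands in Eq. 3 start from the constant $-f_\lambda(0)$ and increase with $n$. Their limit is $f_\lambda^*(\kappa-\phi)$, because the convex function $f_\lambda$ is continuous on $(0,\infty)$. By monotone convergence, Eq. 3 becomes $G(\kappa,\lambda)\ge\mathrm{OPT}$. □

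### A.3 Proof of Theorem 1 when some bounds are zero

We raise the zero bounds slightly and show that this changes $\mathrm{OPT}$ very little. Adding a constant to $\phi$ shifts both sides of Eq. 1 equally, so under (b) we may assume $\phi\ge0$.

Put $g_i(v)=f_i(v)-a_i(v-1)\ge0$. Then $\mathrm E[g_i(r)]=\mathrm E[f_i(r)]$ for every density $r$, and $g_i$ does not increase when its argument moves toward $1$. Let $g=\sum_{i:\epsilon_i=0}g_i$, fix $\delta\in(0,1)$, and let $J=\{v\ge\delta:g(v)=0\}$. This is a closed interval containing $1$.

At most two points $w>0$ lie at distance exactly $\delta$ from $J$. Each has $g(w)>0$, since otherwise $g$ would vanish between $w$ and $1$ and $J$ would be larger. Choose $L>0$ with $|w-1|\le Lg(w)$ at these points. If $v\ge0$ is farther than $\delta$ from $J$, one such $w$ lies between $v$ and $1$, and convexity gives $|v-1|\le Lg(v)$. Hence

$$\operatorname{dist}(v,J)\le\delta+Lg(v)\qquad\text{for all }v\ge0. \tag{4}$$

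Raise each zero bound to $\delta/(ML)$, and let $\mathrm{OPT}_\delta$ be the new optimal value. Let $r$ be any density satisfying the raised bounds, and let $\bar r$ be $r$ clipped to $J$. By Eq. 4, $\mathrm E|\bar r-r|\le2\delta$.

Of the positive and negative parts of $\bar r-1$, scale down the one with the larger mean until the means agree. Call the resulting function $r'-1$. Then $r'$ is a density and $\mathrm E|r'-\bar r|=|\mathrm E[\bar r]-1|\le2\delta$, so $\mathrm E|r'-r|\le4\delta$.

The density $r'$ takes values in $J$, so it satisfies the zero bounds. It lies pointwise between $r$ and $1$, so it satisfies the other bounds too, and $r'-r\le1$. Using $0\le\phi\le\delta^{-1/2}+(\phi-\delta^{-1/2})_+$, we obtain

$$\mathrm{OPT}\le\mathrm E[r'\phi]\le\mathrm E[r\phi]+\omega(\delta),\qquad\omega(\delta):=4\sqrt\delta+\mathrm E(\phi-\delta^{-1/2})_+ .$$

Thus $\mathrm{OPT}_\delta\ge\mathrm{OPT}-\omega(\delta)$. Raising the bounds can only decrease $G$, so Appendix A.2, applied to the raised bounds, gives

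$$\sup G\ \ge\ \mathrm{OPT}_\delta\ \ge\ \mathrm{OPT}-\omega(\delta).$$

Since $\phi$ is integrable, $\omega(\delta)\to0$ as $\delta\to0$. Together with Step 1, this proves Eq. 1. □

### A.4 Proof of Theorem 2

Regard $\theta$ as a distribution on $\{+1,-1,0\}$. Apply Theorem 1(b) to this space, with the identity as specification. It gives $q=\sup G_\theta$, where

$$G_\theta(\kappa,\lambda)=\kappa-\sum_i\lambda_i\epsilon_i-\mathop{\mathrm E}_{Z\sim\theta}\big[f_\lambda^*(\kappa-Z)\big].$$

Every $\phi\in S$ satisfies $\rho(\phi\ge1)\ge\theta_a$ and $\rho(\phi\ge0)\ge1-\theta_b$, so it stochastically dominates $Z$. Since $f_\lambda^*$ is non-decreasing, the objective $G$ of $\phi$ satisfies $G\ge G_\theta$, with equality if $\phi$ has law $\theta$. By Theorem 1, every member of $S$ has $\mathrm{OPT}\ge q$, and a member with law $\theta$ has $\mathrm{OPT}=q$. Both assertions follow. □

### A.5 Non-integrable specifications

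Case (a) of Theorem 1 holds for every measurable $\phi:\mathcal X\to\mathbb R$. Let $U_n=\{|\phi|\le n\}$ and $m_n=\rho(U_n)$, so that $m_n\to1$. The density $s=\mathbf 1_{U_n}/m_n$ has

$$\mathrm E[f_i(s)]=m_nf_i(1/m_n)+(1-m_n)f_i(0)\to0 .$$

Fix such an $s$ with $\mathrm E[f_i(s)]<\epsilon_i$ for all $i$. Then $\mathrm{OPT}\le\mathrm E[s\phi]<\infty$. In Step 2, restrict $R$ to those $r$ for which $r\phi$ is integrable, and use $0,s,2s$ in place of the constants $0,1,2$. In Step 3, set $r_n=0$ outside $U_n$. The integrands are still at least $-f_\lambda(0)$ and increase to $f_\lambda^*(\kappa-\phi)$, and the rest of Appendix A.2 is unchanged.
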